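# How small a change of fit stops crossvalidation from overfitting the single-index model?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Leave-one-out crossvalidation overfits the single-index model. Separated crossvalidation repairs this by fitting the larger of two candidate models less accurately. We find the smallest change of the predictions that has the same effect. We assume normal errors, a smooth link, a regular design with index density bounded away from zero, and a preliminary estimator of the index. The $n$ observations are divided into folds of size $m\le n^\gamma$, where $\gamma<1$.

Suppose the overfitting probability is to be at most $P_n$, which tends to zero no faster than a power of $n$. The least mean squared change from the usual local linear fit is then of order
$$\min\{m/(n^2P_n),\ n^{-6/5}\},$$
and we obtain the exact asymptotic constant. The lower bound covers every change that does not use the withheld responses. It is attained with the help of a random code for a hat-guessing game. We also construct an index estimator, within $O(n^{-3/4}\log n)$ of least squares, for which leave-one-out crossvalidation is equivalent to BIC among the correct models.

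*Some key words:* Consistency; Covering code; Crossvalidation; Lower bound; Semiparametric model; Variable selection.

## 1. INTRODUCTION

Let $Y$ be a response and $X$ a vector of $p$ covariates, with $p$ fixed, related by
$$Y=g(X^\top\theta^0)+\varepsilon, \tag{1}$$
where the link $g$ and the unit vector $\theta^0$ are unknown. Throughout, $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. The aim of variable selection is to find the nonzero components of $\theta^0$.

In parametric models, leave-one-out crossvalidation behaves like AIC (Stone, 1977) and retains redundant variables with positive limiting probability. One remedy is to train on a vanishing fraction of the data (Shao, 1993; see also Zhang, 1993). Another is to replace the comparison of prediction errors by a test (Lei, 2020).

Kong & Xia (2007) found a third remedy for model (1). Their separated crossvalidation keeps the leave-one-out comparison, but fits the larger model by a two-dimensional smoother in which the doubtful covariate has its own coordinate. By their expansions, this adds a prediction error of order $n^{-2/3}$ for a continuous redundant covariate, and of order $n^{-4/5}$ for a discrete one. The general consistency theorem of Yang (2007) likewise requires one procedure to be worse than the other to first order.

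We ask how far this remedy can be improved. Crossvalidation favours a redundant variable by an amount of order $n^{-1}$, so one might expect that a mean squared change of at least that order is needed. For leave-one-out crossvalidation, the threshold is in fact $n^{-2}$.

Theorems 1 and 2 give the exact trade-off between the size of the change and the overfitting probability, under the conditions in the Appendix. The trade-off has two regimes, which meet at $P_n\asymp mn^{-4/5}$. In the first, the optimal change makes the errors of all folds coincide on one rare event. In the second, it magnifies the error of the estimated link. Theorem 3 shows that the first-order expansion of the index estimator does not determine whether leave-one-out crossvalidation is consistent.

That unstable rules can coordinate their leave-one-out errors is known; see Kearns & Ron (1999). Nachum et al. (2025) and Du et al. (2026) study the worst possible mean squared error of crossvalidation as an estimator of risk. Those results do not address selection between nested models or distance from a given fit.

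Concentrating all wrong guesses on a rare event is the idea behind the hat puzzle of Ebert (1998). Lenstra & Seroussi (2005) describe its connection with covering codes and report a random-coding argument of Alon. Our construction adapts these ideas to real-valued guesses.

## 2. THE STANDARD FIT AND ITS MODIFICATIONS

Let $\alpha_0$ be the support of $\theta^0$, and let $d_\alpha$ be the cardinality of $\alpha\subseteq\{1,\dots,p\}$. The data $(X_i,Y_i)$, $i=1,\dots,n$, are a random sample from (1).

For a training set $T$, let $G_T(x;\theta)$ be the local linear smoother of $\{(X_j^\top\theta,Y_j):j\in T\}$ evaluated at $x^\top\theta$. The kernel is $K$, and the same bandwidth $h\asymp n^{-1/5}$ is used for every $T$. In the manner of Härdle et al. (1993), let $\hat\theta_{\alpha,T}$ minimize
$$Q_T(\theta)=\sum_{k\in T}\{Y_k-G_{T\setminus k}(X_k;\theta)\}^2$$
over the unit vectors that are supported on $\alpha$ and lie within $n^{-1/4}$ of a preliminary estimate. Whenever a smoother or minimizer is undefined, it is given a fixed default value.

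Partition the sample into $J=n/m$ folds of size $m$. For $i$ in fold $s$, the standard prediction and criterion are
$$\hat Y_{\alpha,i}=G_{s^c}(X_i;\hat\theta_{\alpha,s^c}),\qquad \mathrm{CV}_\alpha=n^{-1}\sum_i(Y_i-\hat Y_{\alpha,i})^2 .$$
The case $m=1$ is leave-one-out crossvalidation. For $m>1$ we consider only disjoint folds.

Fix $\alpha\supsetneq\alpha_0$ and put $\delta=d_\alpha-d_{\alpha_0}$. Lemma 3 in the Appendix shows that, in distribution,
$$n(\mathrm{CV}_{\alpha_0}-\mathrm{CV}_\alpha)\to A=\sigma^2\{\chi^2(\delta)-2\delta\}. \tag{2}$$
Thus $\alpha_0$ wins with limiting probability $\mathrm{pr}\{\chi^2(\delta)<2\delta\}$, as in linear regression. Theorem 1 of Kong & Xia (2007), which averages over all test sets, has this inequality reversed when $m/n\to0$. We do not use that theorem.

A *modification* adds $\Delta_{\beta,i}$ to $\hat Y_{\beta,i}$, for $\beta\in\{\alpha_0,\alpha\}$. Here $\Delta_{\beta,i}$ may be any measurable function of all the covariates, the responses outside the fold of $i$, and a random seed independent of the data. Write $\mathrm{CV}^*_\beta$ for the resulting criteria. The *size* of the modification is
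$$r_n=\Big(n^{-1}\sum_iE\Delta_{\alpha,i}^2\Big)^{1/2}+\Big(n^{-1}\sum_iE\Delta_{\alpha_0,i}^2\Big)^{1/2}.$$
Separating a given covariate is a modification. So is any change of index estimator, smoother or bandwidth that is based on the training data.

## 3. A LOWER BOUND FOR ALL MODIFICATIONS

Let $U=X^\top\theta^0$ have support $\mathcal U$, of length $|\mathcal U|$. Put $K_1=\int u^2K(u)\,du$ and $K_2=\int K^2(u)\,du$. The asymptotic mean squared error of the link estimator is
$$R_n=\tfrac14h^4K_1^2E\{g''(U)^2\}+\sigma^2K_2|\mathcal U|/(nh)\asymp n^{-4/5}.$$

For a standard normal vector $N$ in $\mathbb R^m$, define
$$\kappa_m=\max_{-1<c<1}\frac{[E\{N_1I(N_1>c|N|)\}]^2}{\mathrm{pr}(N_1>c|N|)}. \tag{3}$$
Taking $c=0$ gives $\kappa_m\ge1/\pi$, and the Cauchy–Schwarz inequality gives $\kappa_m\le1$. Direct calculation yields $\kappa_1=1/\pi$, $\kappa_2\approx0.362$ and $\kappa_3=32/(27\pi)$. Khot & Naor (2009) study a related extremal problem for conical partitions of Gaussian space.

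Let $P_n\to0$, with $P_n\ge n^{-M_0}$ for some fixed $M_0$. Put $a=\max(A,0)$, and define $t_n>0$ and $\Lambda_n$ by
$$mR_nE(a-t_n)_+=\sigma^2\kappa_mP_nt_n,\qquad \Lambda_n=\frac{E\{a\min(a,t_n)\}}{4R_n}. \tag{4}$$
The first equation has a unique root, since its left side decreases in $t_n$ and its right side increases from zero to infinity.

**THEOREM 1.** *Under Assumptions A1–A5 in the Appendix, every modification with $\mathrm{pr}(\mathrm{CV}^*_\alpha<\mathrm{CV}^*_{\alpha_0})\le P_n$ satisfies*
$$\liminf_{n\to\infty}n^2r_n^2/\Lambda_n\ge1 .$$

It follows from (4) that $\Lambda_n\asymp\min(m/P_n,n^{4/5})$. Letting $t_n$ tend to zero or to infinity gives
$$\Lambda_n\sim\begin{cases}\dfrac{m(Ea)^2}{4\sigma^2\kappa_mP_n}, & P_n/(mR_n)\to\infty,\\[3mm] \dfrac{E(a^2)}{4R_n}, & P_n/(mR_n)\to0.\end{cases} \tag{5}$$
For example, with $m=\delta=1$ the bounds on $r_n^2$ in the two regimes are approximately $0.052\,\sigma^2/(n^2P_n)$ and $0.222\,\sigma^4/(n^2R_n)$.

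Theorem 1 requires no stability or symmetry of the modification. It holds even if the modification uses $g$ and $\theta^0$.

## 4. ATTAINING THE BOUND

We modify only the larger model. The rule uses the two candidate sets but not the knowledge that the smaller one is correct. Its tuning constants depend on the distribution only through $\sigma$ and $R_n$.

Fix small $\eta_0,\eta>0$. Set $t=0$ if $t_n<\eta_0$, $t=\infty$ if $t_n>1/\eta_0$, and $t=t_n$ otherwise. If $t>0$, convolve $\min(z_+,t)+3\eta/2$ with a fixed smooth density supported on $[-\eta/2,\eta/2]$. This gives a function $\phi$ whose derivatives of each positive order are bounded uniformly in $t$, and
$$\min(z_+,t)+\eta\le\phi(z)\le\min(z_+,t)+2\eta .$$
If $t=0$, set $\phi=0$. Let $\psi(z)=(z-t)_++\eta$ if $t<\infty$, and $\psi=0$ otherwise. In all cases,
$$\phi(z)+\psi(z)\ge z+\eta. \tag{6}$$

*Step 1.* For each fold $s$, calculate $(n-m)(\mathrm{CV}_{\alpha_0}-\mathrm{CV}_\alpha)$ using only the other $J-1$ folds. Truncate it to $[-\log^2n,\log^2n]$ and call the result $A_s$.

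*Step 2.* For $i\in s$, let $\check Y_i$ be the local quadratic prediction from $s^c$, with index $\hat\theta_{\alpha,s^c}$ and bandwidth $n^{-1/7}$. Let $\hat e_i$ be $\check Y_i-\hat Y_{\alpha,i}$ truncated to $[-1,1]$, and put
$$\Delta_i'=-(1+\eta)\phi(A_s)\hat e_i/(2nR_n).$$
If $t=\infty$, set $\Delta''=0$ and omit Steps 3 and 4.

*Step 3.* Fit model $\alpha$ to the first $\lceil\eta J\rceil$ folds. Call the remaining $J'$ folds active, and let $\hat\varepsilon_s\in\mathbb R^m$ be the residual vector of this fit on active fold $s$. Let $c_m$ attain (3), and put $q=\mathrm{pr}(N_1>c_m|N|)$.

The seed is a Poisson process of points $(u,v)$, where $u>0$ and $v=(v_s)$ consists of one unit vector in $\mathbb R^m$ for each active fold. Its intensity is $q^{-J'}du$ times the uniform distribution of $v$. A point *matches* fold $s$ if $v_s^\top\hat\varepsilon_s>c_m|\hat\varepsilon_s|$.

*Step 4.* Put
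$$p_s=(1-\eta)P_n\frac{\psi(A_s)}{E\psi(A)},\qquad b=\frac{(q/\kappa_m)^{1/2}E\psi(A)}{2\sigma(1-\eta)P_nJ'} .$$
For an active fold, let $\Delta''_s=b\sum v_s$, where the sum is over the points with $u\le p_s$ that match every active fold other than $s$. On the other folds let $\Delta_s''=0$.

The modification is $\Delta_{\alpha,i}=\Delta_i'+\Delta_i''$. Neither term uses a response from the fold of $i$.

The idea of Step 4 is as follows. A point with small $u$ rarely matches all the folds. If such a point matches all the others, fold $s$ can therefore bet that it does not match $s$. This bet carries information about the withheld errors, and all the bets succeed except on one event of probability about $P_n$.

**THEOREM 2.** *Suppose Assumptions A1–A5 hold. For every $\epsilon>0$, the constants $\eta_0$ and $\eta$ can be chosen so that, for all large $n$,*
$$\mathrm{pr}(\mathrm{CV}^*_\alpha\le\mathrm{CV}_{\alpha_0})\le P_n,\qquad n^2r_n^2\le(1+\epsilon)\Lambda_n .$$
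*Under any distribution of the data, the same rule changes $\mathrm{CV}_\alpha^{1/2}$ by $o_p(1)$.*

By the last assertion, an incorrect smaller model that loses by a fixed margin still loses after the modification. When $t=0$, the modification has mean zero given the data, so $r_n^2$ is exactly the expected increase in squared prediction error. The code in Step 3 is exponentially large; its purpose is to show that Theorem 1 is sharp.

**COROLLARY 1.** *Suppose Assumptions A1–A5 hold and $m=o(n^{4/5})$. There is a modification of size at most $\rho_n$ whose overfitting probability tends to zero if and only if $n\rho_n/m^{1/2}\to\infty$.*

## 5. MODIFYING THE INDEX ALONE

Kong & Xia (2007, §3) remark that their analysis of leave-$m$-out crossvalidation extends to index estimators with a similar first-order expansion. For $m=1$, no such principle holds.

Cover the coordinate space of $\alpha$ by cubes of side $n^{-3/4}$, translated uniformly at random, and use the same grid for all training sets. Let $[\theta]$ be the centre of the cube containing $\theta$, rescaled to unit length. For a sequence $\lambda_n=O(\log n)$, let $\tilde\theta_{\alpha,T}$ be the unit vector in the direction of
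$$\hat\theta_{\alpha,T}+\lambda_n(\hat\theta_{\alpha,T}-[\hat\theta_{\alpha,T}]).$$
Then $|\tilde\theta_{\alpha,T}-\hat\theta_{\alpha,T}|=O(n^{-3/4}\log n)$ for every sample and every $T$, so the two estimators have the same first-order expansion. Let $\widetilde{\mathrm{CV}}_\alpha$ be the criterion of §2 with $\tilde\theta$ in place of $\hat\theta$, and let $\mathrm{RSS}_\alpha$ be the minimized value of $Q_T$ for the full sample.

**THEOREM 3.** *Suppose Assumptions A1–A4 hold and $m=1$. For every $\alpha\supseteq\alpha_0$,*
$$n\widetilde{\mathrm{CV}}_\alpha=\mathrm{RSS}_\alpha+2(1+\lambda_n)\sigma^2(d_\alpha-1)+o_p(1).$$
*Among the models containing $\alpha_0$, with probability tending to one, the criterion selects $\alpha_0$ if $\lambda_n\to\infty$ and selects the full model if $\lambda_n=-1$.*

The choice $2(1+\lambda_n)=\log n$ gives BIC. The choice $\lambda_n=-1$ merely rounds the estimate to a fine grid, and this already makes overfitting asymptotically certain.

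## APPENDIX

### *Assumptions and proofs*

An event has *overwhelming probability* if its complement has probability $O(n^{-M})$ for every $M$. We write $H\prec\rho_n$, or $H=O_\prec(\rho_n)$, if $|H|\le n^\epsilon\rho_n$ with overwhelming probability for every $\epsilon>0$. These bounds are uniform in the indices involved, so polynomially many of them hold simultaneously. The letters $c$ and $C$ denote positive constants. A subscript $s$ on $\varepsilon$, $e$ or $\Delta$ denotes the subvector for fold $s$.

Put $\mu(u)=E(X\mid U=u)$, $V=g'(U)\{X-\mu(U)\}$ and $W=E(VV^\top)$. Note that $W\theta^0=0$.

*Assumption A1.* The vector $X$ is bounded, $\mathcal U$ is a compact interval, the density $\gamma_0$ of $U$ is continuous and positive on $\mathcal U$, and $\mu$ is Lipschitz.

*Assumption A2.* The link has three bounded derivatives, and $W$ has rank $p-1$.

*Assumption A3.* The kernel is an infinitely differentiable symmetric density supported on $[-1,1]$, with $K(0)>0$.

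*Assumption A4.* For each $c>0$ and nonrandom $T$ with $|T|\ge cn$, the preliminary estimate computed from $T$ is within $n^{-1/4}/2$ of $\theta^0$ with overwhelming probability.

*Assumption A5.* The fold size $m$ divides $n$, and $m\le n^\gamma$ for a fixed $\gamma<1$.

For an example, let three covariates be uniform on the unit sphere in $\mathbb R^3$ and carry the support of $\theta^0$. Let the others be bounded and independent of these three, with nonsingular covariance; they may be discrete. Then $U$ is uniform and $\mu$ is affine. If $g$ is smooth and $g'>0$, the population least squares slope is a positive multiple of $\theta^0$. Assumptions A1 and A2 hold, and the normalized sample slope satisfies A4.

**LEMMA 1.** *Let $|T|\ge cn$, $i\notin T$ and $G(\theta)=G_T(X_i;\theta)$. Then, for each $k\ge1$,*
$$G(\theta^0)-g(U_i)\prec h^2,\qquad\nabla G(\theta^0)-V_i\prec h,\qquad\sup_{|\theta-\theta^0|\le Cn^{-1/4}}|\nabla^kG(\theta)|\prec h^{1-k}.$$

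*Proof.* Put $X_{ji}=X_j-X_i$ and $z_j=X_{ji}^\top\theta/h=(U_j-U_i)/h+o(1)$. By Bernstein's inequality, with overwhelming probability every subinterval of $\mathcal U$ whose length is a given multiple of $h$ contains of the order of $nh$ of the $U_j$, $j\in T$. On this design event the matrix
$$M(\theta)=(nh)^{-1}\sum_{j\in T}K(z_j)(1,z_j)^\top(1,z_j)$$
has eigenvalues bounded away from zero and infinity, and its $k$th derivatives are $O(h^{-k})$. The local linear weights therefore satisfy
$$|\nabla^kw_j(\theta)|\le C_kh^{-k}(nh)^{-1}I(|U_j-U_i|\le2h)\qquad(k\ge0). \tag{A1}$$
Since $\sum w_j=1$ and $\sum w_jX_{ji}^\top\theta=0$,
$$G(\theta)=g(U_i)-g'(U_i)(\theta-\theta^0)^\top\sum_jw_j(\theta)X_{ji}+\sum_jw_j(\theta)(\nu_j+\varepsilon_j),$$
where $\nu_j=g(U_j)-g(U_i)-g'(U_i)(U_j-U_i)$ is $O(h^2)$ within the window.

By (A1) and normal tail bounds, the $k$th derivative of the last sum is $O_\prec(h^{2-k})$. A polynomially fine net makes this uniform in $\theta$. The $k$th derivative of the middle term is $O(h^{1-k})$. Finally, $\sum w_j(\theta^0)X_j=\mu(U_i)+O_\prec(h)$, by the Lipschitz condition and Hoeffding's inequality given the $U_j$. These facts give the three assertions. □

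Call $H_1,\dots,H_n$ *tame* if, for every $M$, each $H_i$ is within $O_\prec(n^{-M})$ of a polynomial in $\{\varepsilon_j:j\ne i\}$. The coefficients may depend on the covariates, and the degree must be bounded in terms of $M$ alone. Sums and products of tame variables that are $O_\prec(n^C)$ are tame.

**LEMMA 2.** *If the $H_i$ are tame and $H_i\prec\rho_n$, where $\rho_n\ge n^{-2}$, then $\sum_i\varepsilon_iH_i\prec n^{1/2}\rho_n$.*

*Proof.* We may take the $H_i$ to be polynomials of degree at most $L$. Condition on the covariates. A polynomial of degree $L$ in independent normal variables satisfies $\|H\|_k\le C(k,L)\|H\|_2$ (Janson, 1997, Ch. 5). By the Paley–Zygmund inequality, $|H_i|\ge\|H_i\|_2/2$ with conditional probability bounded below. Hence $\|H_i\|_2\prec\rho_n$.

Since $\partial_iH_i=0$, integration by parts gives
$$E\Big(\sum_i\varepsilon_iH_i\Big)^2=\sigma^2\sum_iEH_i^2+\sigma^4\sum_{i,j}E(\partial_jH_i\,\partial_iH_j)\le\sigma^2(1+L)\sum_iEH_i^2 .$$
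The last step uses $\sigma^2E|\nabla H|^2\le LEH^2$, which follows from the Hermite expansion. Now apply the moment comparison to $\sum\varepsilon_iH_i$ and use Markov's inequality. □

For $\alpha\supseteq\alpha_0$, choose a matrix $B_\alpha$ whose columns form a basis of the vectors supported on $\alpha$ and orthogonal to $\theta^0$. We require that $B_\alpha^\top WB_\alpha=I$ and that the first columns form $B_{\alpha_0}$. Parametrize the unit vectors near $\theta^0$ by $\theta(\tau)=(\theta^0+B_\alpha\tau)/|\theta^0+B_\alpha\tau|$, and write $\hat\theta_{\alpha,T}=\theta(\hat\tau_T)$. Put
$$S_i=B_\alpha^\top V_i,\qquad \xi_T=|T|^{-1}\sum_{i\in T}\varepsilon_iS_i,$$
omitting $T$ for the full sample. For $i\in s$, put
$$e_i=g(U_i)-G_{s^c}(X_i;\theta^0),\qquad D_{\alpha,i}=\hat Y_{\alpha,i}-G_{s^c}(X_i;\theta^0).$$
Thus $Y_i-\hat Y_{\alpha,i}=\varepsilon_i+e_i-D_{\alpha,i}$.

**LEMMA 3.** *The predictions $\hat Y_{\alpha,i}$ are tame, $D_{\alpha,i}\prec n^{-1/2}$, and*
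$$\sum_iD_{\alpha,i}^2=n|\xi|^2+O_\prec(n^{-c}),\qquad\sum_i(\varepsilon_i+e_i)D_{\alpha,i}=n|\xi|^2-\sigma^2(d_\alpha-1)+O_\prec(n^{-c}). \tag{A2}$$
*Consequently, if $Z_n$ consists of the last $\delta$ coordinates of $n^{1/2}\xi/\sigma$, then*
$$n(\mathrm{CV}_{\alpha_0}-\mathrm{CV}_\alpha)=A_n+O_\prec(n^{-c}),\qquad A_n=\sigma^2(|Z_n|^2-2\delta). \tag{A3}$$

*Proof.* We first expand the index estimator for any $T$ with $|T|\ge cn$. Let $\bar Q(\tau)=Q_T\{\theta(\tau)\}/(2|T|)$ and $G_k(\tau)=G_{T\setminus k}\{X_k;\theta(\tau)\}$. At $\tau=0$, Lemmas 1 and 2 give
$$\sum_k\varepsilon_k(\nabla G_k-S_k)\prec n^{1/2}h,\qquad \sum_k\{g(U_k)-G_k\}(\nabla G_k-S_k)\prec nh^3.$$
Given all the $U_j$ and $\varepsilon_j$, the $G_k(0)$ are fixed and the $S_k$ are independent, bounded and centred. Hence $\sum_k\{g(U_k)-G_k(0)\}S_k\prec n^{1/2}h^2$.

Uniformly for $|\tau|\le Cn^{-1/4}$, Lemma 1 shows that both $\nabla G_k-S_k$ and $\{g(U_k)-G_k\}\nabla^2G_k$ are $O_\prec(n^{-1/20})$. Lemma 2 and a net give $\sum\varepsilon_k\nabla^2G_k\prec n^{1/2}/h$. Therefore
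$$\nabla\bar Q(0)=-\xi_T+O_\prec(n^{-3/5}),\qquad\nabla^2\bar Q(\tau)=I+O_\prec(n^{-1/20}). \tag{A4}$$
By strict convexity and Assumption A4, $\hat\tau_T$ is the unique stationary point in this ball, and
$$\hat\tau_T=\xi_T+O_\prec(n^{-11/20}). \tag{A5}$$

Next we bound the effect of deleting a fold. Deleting observation $j$ removes one term, of size $O_\prec(1)$, from $\nabla Q_T$. It also affects the $O(nh)$ terms with $|U_k-U_j|\le2h$. For each of these, it removes one summand from $M(\theta)$ and from the corresponding sum of responses. This changes $G_k$ by $O_\prec\{1/(nh)\}$ and $\nabla G_k$ by $O_\prec\{1/(nh^2)\}$. In total, $\nabla Q_T$ changes by $O_\prec(1/h)$, uniformly in $\tau$. Deleting $m$ observations in turn and using (A4), we get
$$\hat\tau_{s^c}-\hat\tau\prec mn^{-4/5}. \tag{A6}$$
By (A5), the same difference is also $O_\prec(n^{-11/20}+m^{1/2}/n)$. Bounding a minimum by a geometric mean gives $\hat\tau_{s^c}-\hat\tau\prec m^{1/2}n^{-27/40}$.

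To prove tameness, let $\Pi$ be the Taylor polynomial of degree $L$ of $\nabla\bar Q$ at zero. Its coefficients are quadratic in the training errors. Starting from $\tau^{(0)}=0$, define the polynomials $\tau^{(l+1)}=\tau^{(l)}-\Pi(\tau^{(l)})$. By Lemma 1, (A4) and induction,
$$|\tau^{(l+1)}-\hat\tau_T|\prec n^{-1/20}|\tau^{(l)}-\hat\tau_T|+h^{-1}n^{-3(L+1)/10}.$$
Fixed values of $L$ and $l$ thus give any prescribed polynomial accuracy. Substituting $\tau^{(l)}$ into a Taylor polynomial of $G_{s^c}\{X_i;\theta(\tau)\}$ shows that $\hat Y_{\alpha,i}$ is tame.

It remains to prove (A2). By Lemma 1 and (A5),
$$D_{\alpha,i}=S_i^\top\hat\tau_{s^c}+O_\prec(n^{-7/10})=S_i^\top\xi_{s^c}+O_\prec(n^{-11/20}).$$
Since $\xi_{s^c}-\xi\prec(nJ)^{-1/2}$, the first part of (A2) follows.

Conditioning as above gives $\sum_{i\in s}e_iS_i\prec m^{1/2}h^2$ and $\sum_ie_iS_i\prec n^{1/2}h^2$. Hence
$$\sum_ie_iD_{\alpha,i}\prec h^2+J\,m^{1/2}h^2\,m^{1/2}n^{-27/40}+nh^2n^{-7/10}\prec n^{-3/40}.$$
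Finally, with $\zeta_s=\sum_{i\in s}\varepsilon_iS_i$, Lemma 2 yields
$$\sum_i\varepsilon_iD_{\alpha,i}=\sum_s\zeta_s^\top\xi_{s^c}+O_\prec(n^{-1/20})=\frac{n^2|\xi|^2-\sum_s|\zeta_s|^2}{n-m}+O_\prec(n^{-1/20}).$$
The variables $|\zeta_s|^2/m$ are independent, with mean $\sigma^2(d_\alpha-1)$ and bounded moments of every order. Since $J\ge n^{1-\gamma}$, (A2) follows. Expanding the squares in the two criteria gives (A3). □

The central limit theorem now gives (2). Given the covariates, $Z_n$ is normal with bounded covariance. Hence $A_n$ has bounded moments, and $|A_n|\le(\log^2n)/2$ with overwhelming probability.

**LEMMA 4.** *On an event $\Omega$ of overwhelming probability, $\sum_ie_i^2=nR_n\{1+o(1)\}$, with a nonrandom bound on the $o(1)$ term. Moreover, $E(e_i^4I_\Omega)\le CR_n^2$.*

*Proof.* Given the covariates, $e=(e_i)$ is normal. On the design event, (A1) bounds the conditional second moment of each $e_i$ by $Ch^4$. This proves the fourth moment bound.

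If $U_i$ is at least $h$ from the ends of $\mathcal U$, Bernstein's inequality for the kernel sums shows, uniformly, that $e_i$ has conditional mean $-h^2K_1g''(U_i)/2+o(h^2)$ and conditional variance $\sigma^2K_2\{1+o(1)\}/\{nh\gamma_0(U_i)\}$. Only $O(nh)$ indices are closer to the ends. Thus the conditional mean of $|e|^2$ is $nR_n\{1+o(1)\}$ with overwhelming probability.

By (A1), the matrix of weights has bounded absolute row and column sums. Therefore $|e|$ is a $C$-Lipschitz function of the errors, and its conditional fluctuations are $O_\prec(1)$ by Gaussian concentration. These are negligible compared with $(nR_n)^{1/2}\asymp n^{1/10}$. □

**LEMMA 5.** *For every measurable $\mathcal B\subseteq\mathbb R^m$,*
$$|E\{NI(N\in\mathcal B)\}|^2\le\kappa_m\,E\{|N|I(N\in\mathcal B)\}/E|N| .$$

*Proof.* For $m=1$, the absolute value of the mean on the left is at most $E|N|/2$, and also at most $E\{|N|I(N\in\mathcal B)\}$. Multiply these bounds and use $(E|N|)^2/2=1/\pi$.

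For $m\ge2$, rotate so that this mean points along the first axis. Put $v=N/|N|$ and $w(v)=E\{|N|I(N\in\mathcal B)\mid v\}/E|N|$. Since $|N|$ and $v$ are independent, $0\le w\le1$. The left side equals $\{E|N|\,E(v_1w)\}^2$. For a given value of $Ew$, the Neyman–Pearson lemma shows that this is largest when $w=I(v_1>c)$. By (3), it is at most $\kappa_mEw$. □

In the remaining proofs, write $x=4\sigma^2\kappa_mP_n/m$ and $y=4R_n$. Then (4) becomes
$$yE(a-t_n)_+=xt_n,\qquad\Lambda_n=\frac{\{E(a-t_n)_+\}^2}{x}+\frac{E\{\min(a,t_n)^2\}}{y}. \tag{A7}$$

*Proof of Theorem 1.* Since $\Lambda_n=O(n^{4/5})$, it suffices to consider a subsequence along which $r_n=O(n^{-3/5})$ and $t_n$ converges in $[0,\infty]$.

Shrink $\Omega$, keeping its probability overwhelming, so that on $\Omega$ the remainder in (A3) is $o(1)$ and $|D_{\beta,i}|\le n^{-0.49}$ for both models and all $i$. Let
$$F=\{\mathrm{CV}^*_\alpha<\mathrm{CV}^*_{\alpha_0}\}\cup\Omega^c,\qquad \Delta_i=\Delta_{\alpha,i}-\Delta_{\alpha_0,i}.$$
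Then $\mathrm{pr}(F)\le P_n\{1+o(1)\}$ and $\sum E\Delta_i^2\le nr_n^2$. On $F^c$, expanding the modified criteria gives
$$A_n\le-2\sum_s(\varepsilon_s+e_s)^\top\Delta_s+\sum_{\beta,i}(\Delta_{\beta,i}^2+2|D_{\beta,i}\Delta_{\beta,i}|)+o(1). \tag{A8}$$
The expectation of the second sum over $F^c$ is $O(nr_n^2+n^{0.51}r_n)=o(1)$.

Fix $t\in(0,\infty)$, and put $\omega_n=\min\{(A_n)_+,t\}/t$ and $\omega=\min(a,t)/t$. Then $\omega_n$ is a Lipschitz function of $Z_n$. Multiply (A8) by $\omega_nI_{F^c}$ and take expectations. By uniform integrability, the left side tends to $E(\omega a)$.

Let $\mathcal G_s$ be generated by the covariates, the seed and the errors outside $s$. Define $\omega_s$ as $\omega_n$, but with the summands from fold $s$ removed from $Z_n$. Both $\omega_s$ and $\Delta_s$ are $\mathcal G_s$-measurable. Also, $E(\omega_n-\omega_s)^2\le C/J$ and $E(\varepsilon_s^\top\Delta_s)^2=\sigma^2E|\Delta_s|^2$. Hence
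$$\sum_sE|(\omega_n-\omega_s)\varepsilon_s^\top\Delta_s|\le Cn^{1/2}r_n=o(1).$$
Put $z_s=E(\varepsilon_sI_F\mid\mathcal G_s)=-E(\varepsilon_sI_{F^c}\mid\mathcal G_s)$. By conditioning and the Cauchy–Schwarz inequality,
$$E(\omega a)+o(1)\le2\sum_sE\{\Delta_s^\top(\omega_sz_s-\omega_nI_{F^c}e_s)\}\le nr_n\Big(\frac4n\sum_sE|\omega_sz_s-\omega_nI_{F^c}e_s|^2\Big)^{1/2}. \tag{A9}$$

We bound the three terms obtained by expanding the last square. First, Lemma 5, applied conditionally on $\mathcal G_s$, gives
$$\frac4n\sum_sE|z_s|^2\le\frac{4\sigma^2\kappa_m}{m}E\Big(I_F\,\frac1J\sum_s\frac{|\varepsilon_s|}{E|\varepsilon_s|}\Big)\le x\{1+o(1)\}.$$
The last inequality holds because the average is $1+O_\prec(J^{-1/2})$ and has bounded second moment, while $P_n\ge n^{-M_0}$.

Secondly, Lemma 4 gives $4n^{-1}\sum_sE(\omega_n^2I_{F^c}|e_s|^2)=y\{E\omega^2+o(1)\}$.

Thirdly, Hölder's inequality in the direction of $z_s$ gives $|z_s|\le C\,\mathrm{pr}(F\mid\mathcal G_s)^{3/4}$. Together with Lemma 4, this implies $E(|z_s||e_s|I_\Omega)\le CP_n^{3/4}(mR_n)^{1/2}$. The cross term is therefore $O\{P_n^{1/4}(xy)^{1/2}\}=o(x+y)$.

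Substituting in (A9), we obtain for every fixed $t$
$$n^2r_n^2\ge\frac{\{E(\omega a)\}^2+o(1)}{x+yE\omega^2+o(x+y)}. \tag{A10}$$
At $t=t_n$, (A7) gives $E(\omega a)=tE\omega^2+E(a-t)_+=(t/y)(x+yE\omega^2)$. Hence
$$\{E(\omega a)\}^2/(x+yE\omega^2)=tE(\omega a)/y=\Lambda_n .$$
If $t_n$ has a finite positive limit, take $t$ in (A10) to be that limit. If $t_n\to0$, then $y/x\to0$; letting $t\to0$ after $n\to\infty$ gives $\liminf xn^2r_n^2\ge(Ea)^2$. If $t_n\to\infty$, then $x/y\to0$; letting $t\to\infty$ gives $\liminf yn^2r_n^2\ge E(a^2)$. By (5), the theorem holds in all three cases. □

*Proof of Theorem 2.* Lemma 3, applied to the sample without fold $s$, gives $A_s=A_n+O_\prec(n^{-c})$. It also shows that $A_s$, regarded as indexed by $i\in s$, is tame.

The local quadratic weights satisfy (A1) with $h'=n^{-1/7}$ in place of $h$, and they reproduce quadratics. As in Lemma 1, the error of this smoother is therefore $O_\prec\{h'^3+(nh')^{-1/2}+|\theta-\theta^0|\}$, uniformly for $|\theta-\theta^0|\le Cn^{-1/4}$. Thus $\hat e_i=e_i+O_\prec(n^{-3/7})$. The Taylor substitution in Lemma 3 shows that $\hat e_i$ is tame. Both truncations are inactive with overwhelming probability.

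Write $E_s$ for the vector of standard residuals $Y_i-\hat Y_{\alpha,i}$, $i\in s$. Dropping a nonnegative square, we have
$$n(\mathrm{CV}^*_\alpha-\mathrm{CV}_{\alpha_0})\ge-A_n-2\sum_sE_s^\top\Delta_s'-2\sum_sE_s^\top\Delta_s''+O_\prec(n^{-c}). \tag{A11}$$

*The contribution of Step 2.* This equals
$$\frac{1+\eta}{nR_n}\sum_s\sum_{i\in s}(\varepsilon_i+e_i-D_{\alpha,i})\hat e_i\phi(A_s).$$
Expand $\phi(A_s)$ about $A_n$ to a fixed order high enough that the remainder is $O_\prec(n^{-1})$. The result is a polynomial in $A_s$ whose coefficients are $O_\prec(1)$ and do not depend on $s$. For each $k$, Lemma 2 gives $\sum_s\sum_{i\in s}\varepsilon_i\hat e_iA_s^k\prec n^{1/10}$, whereas $nR_n\asymp n^{1/5}$. The contribution is consequently
$$(1+\eta)\phi(A_n)\sum_ie_i^2/(nR_n)+O_\prec(n^{-c}).$$
By Lemma 4, it is at least $\phi(A_n)-\eta/4$ with overwhelming probability.

*The contribution of Step 4.* This step is used only when $t_n\le1/\eta_0$. In that case (A7) gives $x\ge cy$, so $JP_n\ge cn^{1/5}$.

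Condition on the data. A uniform $v$ matches the active folds independently, each with probability $q$. The points matching all active folds thus have intensity $du$. Let $F'$ be the event that one of them has $u\le\max_sp_s$. Unconditionally,
$$\mathrm{pr}(F')\le E\max_sp_s=(1-\eta)P_n\{1+o(1)\}. \tag{A12}$$
Outside $F'$, the contribution to (A11) equals
$$\Gamma=-2b\sum_s\sum v_s^\top E_s,$$
where the inner sum is over the points with $u\le p_s$ that fail to match $s$ and match all other active folds. Given the data, these sets of points are independent Poisson processes. The intensity of $v_s$ is $p_s/q$ times the uniform distribution restricted to the complement of the matching cap.

A uniform unit vector has mean zero. By (3), its integral over that complement is therefore
$$-\frac{(\kappa_mq)^{1/2}}{E|N|}\,\frac{\hat\varepsilon_s}{|\hat\varepsilon_s|}.$$
By Lemma 1 and (A5), both $\hat\varepsilon_s$ and $E_s$ are within $O_\prec(m^{1/2}h^2)$ of $\varepsilon_s$. Hence $\hat\varepsilon_s^\top E_s/|\hat\varepsilon_s|=|\varepsilon_s|+O_\prec(m^{1/2}h^2)$. The average of $|\varepsilon_s|/E|N|$ over the active folds is $\sigma+O_\prec(J^{-1/2})$. The definitions of $b$ and $p_s$ now give
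$$E(\Gamma\mid\text{data})=2b\Big(\frac{\kappa_m}q\Big)^{1/2}\sum_sp_s\frac{\hat\varepsilon_s^\top E_s}{|\hat\varepsilon_s|\,E|N|}=\psi(A_n)+O_\prec(n^{-c}).$$

For a uniform unit vector $v$, the conditional $k$th absolute moment of $v^\top E_s$ is at most $C_k(|E_s|^2/m)^{k/2}\prec1$. For $k\ge2$, the $k$th conditional cumulant of $\Gamma$ is therefore
$$O_\prec(JP_nb^k/q)=O_\prec\{(JP_n)^{1-k}\}.$$
Markov's inequality for high moments gives $\Gamma-E(\Gamma\mid\text{data})\prec(JP_n)^{-1/2}\prec n^{-1/10}$.

By (6), the right side of (A11) is thus positive outside $F'$ and an event of probability $O(n^{-M})$ for every $M$. Here $F'$ is taken to be empty if Step 4 is omitted. With (A12), this proves the probability bound.

*The size.* Given the data, the points summed in $\Delta_s''$ have total intensity $p_s/q$ and uniformly distributed $v_s$. Hence $\Delta_s''$ has conditional mean zero and conditional mean squared length $b^2p_s/q$. In particular, it is orthogonal to $\Delta_s'$. The truncations make exceptional events negligible, so Lemma 4 gives
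$$n^2r_n^2=\Big[\frac{(1+\eta)^2E\{\phi(A)^2\}}{y}+\frac{\{E\psi(A)\}^2}{(1-\eta)^2x}\Big]\{1+o(1)\}.$$
Let $\eta\to0$ with $\eta_0$ fixed, and compare the bracket with (A7). Uniformly in $n$, the following hold.

- If $\eta_0\le t_n\le1/\eta_0$, the bracket is equivalent to $\Lambda_n$.
- If $t_n<\eta_0$, it is equivalent to $(Ea)^2/x$, while $\Lambda_n\ge\{E(a-\eta_0)_+\}^2/x$.
- If $t_n>1/\eta_0$, it is equivalent to $E(a^2)/y$, while $\Lambda_n\ge E\{\min(a,1/\eta_0)^2\}/y$.

Choosing first $\eta_0$ and then $\eta$ small proves the size bound.

Finally, for arbitrary data the truncations give $|\Delta_i'|\le Cn^{-1/5}\log^2n$. When Step 4 is used, they also give $n^{-1}\sum_sE|\Delta_s''|^2\le C\log^2n/(nJP_n)$. Both bounds tend to zero, and the last assertion follows from the triangle inequality. □

*Proof of Corollary 1.* If the overfitting probability tends to zero, let $P_n$ be the larger of this probability and $(mR_n)^{1/2}$. Theorem 1 and (5) give $n^2r_n^2/m\ge c/P_n\to\infty$. Conversely, apply Theorem 2 with $P_n=\max\{(mR_n)^{1/2},m^{1/2}/(n\rho_n)\}$. Then $r_n^2=O(m^{1/2}\rho_n/n)=o(\rho_n^2)$. □

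*Proof of Theorem 3.* By (A6), all the leave-one-out estimates lie within $O_\prec(n^{-4/5})$ of the full-sample estimate $\hat\theta_\alpha$. The grid has side $n^{-3/4}$ and is translated independently of the data. With probability tending to one, all these estimates therefore lie in one cube. We work on this event.

Write $\theta^*=[\hat\theta_\alpha]=\theta(\tau^*)$, so that $\tau^*=\xi+O_\prec(n^{-11/20})$. Define $D_i^*$ and $\tilde D_i$ as $D_{\alpha,i}$, but with the index replaced by $\theta^*$ and by the leave-one-out version of $\tilde\theta$, respectively.

For any unit vector $\theta$,
$$|(1+\lambda_n)\theta-\lambda_n\theta^*|^2=1+\lambda_n(1+\lambda_n)|\theta-\theta^*|^2 .$$
The normalization of $\tilde\theta$ thus moves it by $O_\prec(n^{-3/2})$. The derivative bounds in Lemma 1 give
$$\tilde D_i=(1+\lambda_n)D_{\alpha,i}-\lambda_nD_i^*+O_\prec(n^{-13/10}).$$
Both $D_i^*$ and $\tilde D_i$ equal $S_i^\top\xi+O_\prec(n^{-11/20})$, so each has sum of squares $n|\xi|^2+O_\prec(n^{-c})$.

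Let $Q$ be the full-sample objective. By (A4), both $Q(\theta^*)$ and $\mathrm{RSS}_\alpha$ equal $Q(\theta^0)-n|\xi|^2+O_\prec(n^{-c})$. Since $Q(\theta^*)=\sum(\varepsilon_i+e_i-D_i^*)^2$, it follows that $\sum(\varepsilon_i+e_i)D_i^*=n|\xi|^2+O_\prec(n^{-c})$. Combining this with (A2),
$$\sum_i(\varepsilon_i+e_i)\tilde D_i=n|\xi|^2-(1+\lambda_n)\sigma^2(d_\alpha-1)+O_\prec(n^{-c}).$$
Expanding $n\widetilde{\mathrm{CV}}_\alpha=\sum(\varepsilon_i+e_i-\tilde D_i)^2$ proves the stated formula.

For two nested models containing $\alpha_0$, the difference of their values of $\mathrm{RSS}$ converges in distribution to $\sigma^2$ times a chi-squared variable. This limit is finite and almost surely positive, which gives both selection statements. □
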